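# A capacity criterion for the sharpness of the asymptotic Conjugate Gradient bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For positive definite matrices with an asymptotic eigenvalue distribution, Beckermann and Kuijlaars bounded the conjugate gradient error by a mean of Green functions. They also proved that this bound cannot be improved by polynomials that vanish at the eigenvalues outside a fixed closed set and are estimated by their norm on that set. We let the set depend on the dimension $N$, by adding up to $k_N$ arbitrary intervals. For uniformly bounded spectra whose limit distribution has a continuous potential, we bound the possible gain in terms of one number $\kappa$, defined by the capacities of eigenvalue clusters. There is no gain if $\kappa=0$. Suppose in addition that the eigenvalues do not approach $0$ too fast, and that the bound predicts exponential decay for every ratio $t$ of iterations to dimension. Then the converse holds: $\kappa>0$ gives a strict gain for some $t$, along a subsequence. Under these assumptions we obtain a necessary and sufficient separation condition for the bound to be the true worst-case rate for all $t$. We also show that, under the hypotheses of Beckermann and Kuijlaars, some fixed closed set always attains the bound.

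*AMS subject classification:* 65F10, 31A15, 41A10.

*Key words:* Conjugate gradient method, constrained equilibrium problem, logarithmic capacity, eigenvalue clusters.

## 1 Introduction

Let $A$ be symmetric positive definite with spectrum $\Lambda(A)$. The errors $e_n$ of the Conjugate Gradient (CG) method for $Ax=b$ obey

$$\frac{\|e_n\|_A}{\|e_0\|_A}\le E_n(\Lambda(A)),\qquad E_n(S)=\min_{p\in\mathcal P_n}\|p\|_S. \tag{1.1}$$

Here $\|\cdot\|_S$ is the supremum norm on $S$, and $\mathcal P_n$ consists of the polynomials of degree at most $n$ with $p(0)=1$. By a result of Greenbaum [7], $E_n(\Lambda(A))$ is exactly the worst-case relative error.

We consider matrices $A_N$ of order $N$ with uniformly bounded spectra $\Lambda_N$, scaled to lie in $(0,1]$. We assume that they have an asymptotic eigenvalue distribution $\sigma\neq0$, that is,

$$\sigma_N=\frac1N\sum_{\lambda\in\Lambda_N}\delta_\lambda\to\sigma$$

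weakly, where multiplicities are ignored. Let $n=n_N$ satisfy $n/N\to t\in(0,\|\sigma\|)$. Under Conditions 1–3 of Section 2, Beckermann and Kuijlaars [3] proved

$$\limsup_{N\to\infty}\frac1n\log E_n(\Lambda_N)\le-\frac{G(t)}t,\qquad G(t)=\int_0^t g_{S(\tau)}(0)\,d\tau. \tag{1.2}$$

The sets $S(\tau)$ come from a constrained energy problem, and $g_S$ is the Green function of the complement of $S$ with pole at infinity.

CG estimates are commonly obtained by treating some eigenvalues as outliers. One picks a closed set $S$ and a polynomial $p_n\in\mathcal P_n$ vanishing on $\Lambda_N\setminus S$, and uses $E_n(\Lambda_N)\le\|p_n\|_S$. The main theorem of [4] says that, under the same conditions,

$$\liminf_{N\to\infty}\frac1n\log\|p_n\|_S\ge-\frac{G(t)}t \tag{1.3}$$

whenever $S$ does not depend on $N$.

Two kinds of results are known for sets that do depend on $N$. Beckermann and Helart [2] proved a non-asymptotic form of (1.2) for a class of densities with $S(t)=[a(t),b]$. For eigenvalues at the quantiles of such a density, they also identified the asymptotically best number of small outliers [2, Theorem 1.7(b)]. In that setting the set is one moving interval. At the other extreme one can take $S=\Lambda_N$, and then (1.3) asserts equality in (1.2). This is known for sufficiently separated eigenvalues [3, Theorem 2.2]. Sufficient separation conditions go back to Rakhmanov [9] and Dragnev and Saff [6]. Beckermann [1], proving a conjecture of Rakhmanov, showed that it is enough to have

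$$\frac1{N^2}\sum_{\substack{\lambda,y\in\Lambda_N\\ \lambda\ne y}}\log\frac1{|\lambda-y|}\to\iint\log\frac1{|\lambda-y|}\,d\sigma(\lambda)\,d\sigma(y). \tag{1.4}$$

We are not aware of an earlier condition that is both necessary and sufficient. All these cases belong to the following problem.

**Problem 1.1** Let integers $k_N\ge0$ be given. For which spectra does (1.3) remain true, for every $t$, when $S$ may be enlarged by $k_N$ intervals chosen freely for each $N$?

Our answer uses the Robin constant $V(K)=\log(1/\operatorname{cap}K)$ of a compact set $K$.

**Definition 1.2** A *link* of $\Lambda_N$ is a closed interval whose endpoints are consecutive points of $\Lambda_N$. For $\theta>0$, let $W_N(\theta)$ be the maximum of $V(K)$ over all sets $K$ that are unions of at least $\theta N$ links and have at most $k_N$ components. Put $W_N(\theta)=0$ if there is no such set. The *cluster exponent* is

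$$\kappa=\limsup_{\theta\downarrow0}\ \theta\,\limsup_{N\to\infty}W_N(\theta)\in[0,\infty].$$

Our main result, Theorem 3.1, has two parts. Under Conditions 1 and 2, the enlarged sets $S_N$ satisfy

$$\liminf_{N\to\infty}\frac1n\log\|p_n\|_{S_N}\ge-\frac{G(\tau)}\tau-\frac\kappa{\tau-t},\qquad t<\tau<\|\sigma\|,$$

and the coefficient of $\kappa$ cannot be lowered in general. In particular, (1.3) persists when $\kappa=0$. If also Condition 3 holds and $G(t)>0$ for all $t$, then $\kappa=0$ is necessary as well. This solves Problem 1.1 under these assumptions.

The theorem of [4] is the case $k_N=0$. In Section 4 we show that $\kappa=0$ whenever $k_N$ times the discrepancy of $\sigma_N$ tends to zero, with no separation assumption. We also evaluate the criterion for $k_N=N$. Under the assumptions of the converse, this characterizes the spectra for which (1.2) is the exact rate for all $t$.

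**Remark 1.3** In [4, Remark 1.3] it is suggested that, for Cantor-like $S(t)$, there may be no fixed set giving equality in (1.3). Theorem 5.1 shows that under Conditions 1–3 such a set always exists.

## 2 The constrained energy problem

We write $U^\xi(\lambda)=\int\log(1/|\lambda-y|)\,d\xi(y)$. The first two conditions are assumed throughout.

**Condition 1** $\Lambda_N\subset(0,1]$ for all $N$.

**Condition 2** $U^\sigma$ is finite and continuous on $\mathbb C$.

Any uniform bound on the spectra reduces to Condition 1 by scaling. All measures below live on $[0,1]$, where the logarithmic kernel is nonnegative. By Condition 2, $\sigma$ has finite energy and does not charge sets of capacity zero. In particular it has no atoms, and so the discrepancy

$$d_N=\sup\{|\sigma_N(I)-\sigma(I)|: I\text{ an interval}\}$$

tends to $0$. The next two conditions are assumed only where stated.

**Condition 3** $U^{\sigma_N}(0)\to U^\sigma(0)$.

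**Condition 4** $G(t)>0$ for every $t\in(0,\|\sigma\|)$.

For $0<t<\|\sigma\|$, let $\nu_t$ minimize the logarithmic energy among measures $\nu\le\sigma$ of mass $t$. Put

$$S(t)=\operatorname{supp}(\sigma-\nu_t),\qquad u_t=\max_{[0,1]}U^{\nu_t}-U^{\nu_t}.$$

We need the following facts from [9] and [3, Theorem 2.1 and its proof]; see also [4, Section 2] and [2, Section 1.2]:

$$u_t\ge0\text{ on }\mathbb C,\qquad u_t=0\text{ on }S(t),\qquad u_t(0)=G(t),\qquad \nu_t\le\nu_\tau\ \ (t<\tau). \tag{2.1}$$

Condition 4 holds if $\int y^{-1/2}d\sigma(y)<\infty$, for instance if $\sigma$ has a bounded density near $0$. Indeed, if $G(t)=0$, then $u_t(\lambda)=\int\log|1-\lambda/y|\,d\nu_t(y)$. Since $\int_0^\infty\lambda^{-3/2}\log|1-\lambda|\,d\lambda=0$, Fubini's theorem gives $\int_0^\infty\lambda^{-3/2}u_t(\lambda)\,d\lambda=0$. This is impossible, because $u_t\ge0$ and $u_t(\lambda)\to\infty$ as $\lambda\to\infty$.

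We use three classical results [10, Theorems I.6.8, I.6.9, II.3.2]. In the first two, $\zeta_N\to\zeta$ weakly.

* *Descent.* If $\lambda_N\to\lambda$, then $\liminf U^{\zeta_N}(\lambda_N)\ge U^\zeta(\lambda)$.
* *Lower envelope.* We have $\liminf U^{\zeta_N}=U^\zeta$ outside a set of capacity zero.
* *Domination.* If $\alpha\ne0$ has finite energy, $\|\beta\|\le\|\alpha\|$, and $U^\alpha\le U^\beta+C$ holds $\alpha$-a.e., then this inequality holds on $\mathbb C$.

The equilibrium potential of a compact set $K$ of positive capacity is at most $V(K)$ everywhere. Integrating against the equilibrium measure therefore gives

$$U^\rho\ge c\text{ on }K\quad\Longrightarrow\quad c\le\|\rho\|\,V(K). \tag{2.2}$$

For $M>0$, let $U_M^\xi$ be the potential formed with the kernel $\min(M,\log(1/|\lambda-y|))$. By Dini's theorem,

$$\varepsilon_M:=\max_{[0,1]}(U^\sigma-U^\sigma_M)\to0\qquad(M\to\infty).$$

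Define the nondecreasing function

$$\varphi(\theta)=\sup\{U^\xi(\lambda):\ \xi\le\sigma,\ \|\xi\|\le\theta,\ \lambda\in[0,1]\}.$$

**Lemma 2.1**

(a) *$U^\xi$ is continuous for every $\xi\le\sigma$, and $\varphi(\theta)\to0$ as $\theta\to0$.*

(b) *On $[0,1]$ we have $u_t\le\varphi(t)$ and $|u_t-u_\tau|\le\varphi(|t-\tau|)$. In particular $G$ is continuous.*

(c) *If $K$ is a union of at least $\theta N$ links, has $\ell$ components, and $\ell d_N\le\theta/2$, then $\theta V(K)\le2\varphi(\theta/2)$.*

**Proof.** (a) The functions $U^\xi$ and $U^{\sigma-\xi}$ are lower semicontinuous and have a continuous sum. Moreover $\varphi(\theta)\le M\theta+\varepsilon_M$ for every $M$.

(b) On $[0,1]$ we have $0\le U^{\nu_t}\le\varphi(t)$, and $0\le U^{\nu_\tau-\nu_t}\le\varphi(\tau-t)$ for $t<\tau$.

(c) Since $\sigma(K)\ge\theta-\ell d_N\ge\theta/2$, there is a measure $\xi\le\sigma|_K$ of mass $\theta/2$. The probability measure $2\xi/\theta$ has energy at most $2\varphi(\theta/2)/\theta$. □

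**Lemma 2.2** *Let $K\subset[0,1]$ consist of $\ell$ disjoint nondegenerate closed intervals. The monic Chebyshev polynomial $T$ of $K$ of degree $d\ge1$ has its zeros in the convex hull of $K$, and*

$$\|T\|_K\le2\exp\bigl(-(d-\ell+1)V(K)\bigr).$$

**Proof.** The location of the zeros is classical. Christiansen, Simon and Zinchenko [5, Theorem 1.4] proved that $\|T\|_K\le2e^{PW}(\operatorname{cap}K)^d$, where $PW$ is the sum of the maxima of $g_K$ over the $\ell-1$ gaps. On $[0,1]$ the equilibrium potential is nonnegative, so $g_K\le V(K)$ there. □

For a polynomial $q$, let $\chi_N(q)$ be $1/N$ times its zero counting measure. For a finite set $X$, let $\chi_N(X)$ be $1/N$ times its counting measure. The next lemma localizes the smallness of a polynomial. It is used in both directions of the main theorem.

**Lemma 2.3** *Let $q_N$ be monic polynomials with zeros in $[0,1]$, and suppose $\chi_N(q_N)\to\zeta$ along a subsequence. Let $\xi\le\sigma$, and let $h$ be the density of the absolutely continuous part of $\zeta$ with respect to $\xi$. Then $\xi$-almost every $x$ lies in $(0,1)$, has finite $h(x)$ and $U^\zeta(x)$, and has the following property.*

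*For every $\epsilon>0$ there are arbitrarily short intervals $I\subset J$ centered at $x$, with $I$ closed and $J$ open, such that*

$$\xi(I)>0,\qquad\zeta(\partial J)=0,\qquad\zeta(J)\le(h(x)+\epsilon)\,\xi(I), \tag{2.3}$$

*and, for large $N$ in the subsequence,*

$$|q_{N,J}|\le|q_N|\exp\bigl(N(U^\zeta(x)+\epsilon)\bigr)\quad\text{on }I. \tag{2.4}$$

*Here $q_{N,J}$ is the monic factor of $q_N$ formed with the zeros in $J$.*

**Proof.** We have $\int U^\zeta d\xi=\int U^\xi d\zeta<\infty$, so $U^\zeta$ is finite $\xi$-a.e. Put $B(r)=[x-r,x+r]$. By the differentiation theorem for Radon measures [8, Theorem 2.12], for $\xi$-a.e. $x$ we have $\xi(B(r))>0$ for all $r>0$, and, as $r\to0$,

$$\frac{\zeta(B(r))}{\xi(B(r))}\to h(x)<\infty,\qquad\frac r{\xi(B(r))}=O(1).$$

Fix such an $x$. Choose $s>1$ with $s^2(h(x)+\epsilon/2)\le h(x)+\epsilon$. Let $r_j=r_0s^{-j}$, where $r_0$ is chosen so that no point $x\pm r_j$ is an atom of $\zeta$. Then $\xi(B(sr_j))\le s^2\xi(B(r_j))$ for infinitely many $j$, since otherwise $\xi(B(r_j))=O(r_j^2)$. For small $r=r_j$ of this kind, $I=B(r)$ and $J=(x-sr,x+sr)$ satisfy (2.3).

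For $\lambda\in I$ and $y\notin J$ we have $|\lambda-y|\ge|x-y|-r$. Hence

$$\limsup_N\ \max_I\frac1N\log\left|\frac{q_{N,J}}{q_N}\right|\le U^\zeta(x)+\int_{[0,1]\setminus J}\log\frac{|x-y|}{|x-y|-r}\,d\zeta(y).$$

The integrand lies between $0$ and $\log(s/(s-1))$. By dominated convergence the integral tends to $0$ with $r$. This proves (2.4). □

**Lemma 2.4**

(a) *Assume Condition 3. If $Z_N\subset\Lambda_N$ and $\chi_N(Z_N)\to\xi$ along a subsequence, then along it, uniformly for $\lambda\in[0,1]$,*

$$\frac1N\log\prod_{y\in Z_N}\Bigl|1-\frac\lambda y\Bigr|\le U^\xi(0)-U^\xi(\lambda)+o(1).$$

(b) *If $n/N\to t\in(0,\|\sigma\|)$, then for large $N$ there are sets $Y_N\subset\Lambda_N$ with*

$$\#(\Lambda_N\setminus Y_N)\le n,\qquad\chi_N(Y_N)\to\sigma-\nu_t,\qquad\max_{y\in Y_N}\operatorname{dist}(y,S(t))\to0.$$

**Proof.** (a) Apply descent at $0$ to both $Z_N$ and $\Lambda_N\setminus Z_N$. By Condition 3 it follows that $U^{\chi_N(Z_N)}(0)\to U^\xi(0)$. Descent and the continuity of $U^\xi$ also give $U^{\chi_N(Z_N)}\ge U^\xi-o(1)$ uniformly on $[0,1]$.

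(b) Let $0<\delta<1$, and let $O$ be the open $\delta$-neighborhood of $S(t)$ in $\mathbb R$. The function $U^{\nu_t}$ is harmonic and nonconstant in the domain $\mathbb C\setminus\operatorname{supp}\nu_t$, and it attains its maximum at every point of $S(t)$. Hence $S(t)\subset\operatorname{supp}\nu_t$, and $\nu_t(O)>0$. The measure $\rho=\sigma-\nu_t+\delta\nu_t|_O$ therefore satisfies $\rho\le\sigma|_O$ and $\|\rho\|>\|\sigma\|-t$.

Cut $O$ into finitely many intervals $B$ of length at most $\delta$. In each, select $\min(\#(\Lambda_N\cap B),\lfloor N\rho(B)\rfloor)$ eigenvalues. For large $N$ the selected set $Y$ satisfies $\#(\Lambda_N\setminus Y)\le n$ and

$$\sum_B|\chi_N(Y)(B)-(\sigma-\nu_t)(B)|\le2\delta.$$

Now let $\delta$ tend to $0$ sufficiently slowly with $N$. □

## 3 The main theorem

In the following statement, single points count as closed intervals.

**Theorem 3.1** *Let $(A_N)$ have asymptotic eigenvalue distribution $\sigma$ and satisfy Conditions 1 and 2. Let $k_N\ge0$ be integers, and let $\kappa$ be the cluster exponent.*

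(a) *Let $n/N\to t\in(0,\|\sigma\|)$. Let $S_N\subset[0,1]$ be the union of a fixed closed set $S$, possibly empty, and at most $k_N$ closed intervals. For each $N$, let $p_n\in\mathcal P_n$ vanish on $\Lambda_N\setminus S_N$. Then*

$$\liminf_{N\to\infty}\frac1n\log\|p_n\|_{S_N}\ge-\frac{G(\tau)}\tau-\frac\kappa{\tau-t}\qquad\text{for all }\tau\in(t,\|\sigma\|). \tag{3.1}$$

*In particular, if $\kappa=0$, the lower limit is at least $-G(t)/t$.*

(b) *Suppose that Conditions 3 and 4 also hold and that $\kappa>0$. Then there is a nonempty open interval of values $t\in(0,\|\sigma\|)$ with the following property. If $n/N\to t$, then for $N$ in an infinite set $\mathcal N$ there are unions $S_N\subset[0,1]$ of at most $k_N$ closed intervals, and polynomials $p_n\in\mathcal P_n$ vanishing on $\Lambda_N\setminus S_N$, such that*

$$\limsup_{N\to\infty,\ N\in\mathcal N}\frac1n\log\|p_n\|_{S_N}<-\frac{G(t)}t. \tag{3.2}$$

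**Remark 3.2** As in [4], the proof of (a) passes to a limiting zero distribution and ends with the principle of domination. In [4], that distribution dominates $\sigma$ outside the fixed set. Moving sets can become dense in $[0,1]$, so this information is lost. The pointwise inequality (3.4) below replaces it.

**Proof of part (a).** We may assume $\kappa<\infty$. For large $N$ we have $\#\Lambda_N>n$, so $S_N$ is nonempty and $\|p_n\|_{S_N}>0$.

*Step 1: normalization.* Write $p_n(\lambda)=\prod_{j=1}^n(1-z_j\lambda)$ with $z_j\in\mathbb C$. Replacing $z_j$ by $\max(\operatorname{Re}z_j,1)$ does not increase $|p_n|$ at any point of $[0,1]$. So we may assume that $p_n$ has $n$ zeros in $(0,1]$.

Let $q_N$ be the monic multiple of $p_n$, and put $\zeta_N=\chi_N(q_N)$ and $c_N=-N^{-1}\log\|q_N\|_{S_N}$. Then

$$\frac1N\log\|p_n\|_{S_N}=U^{\zeta_N}(0)-c_N. \tag{3.3}$$

Pass to a subsequence that realizes the lower limit in (3.1), and along which $\zeta_N\to\zeta$ and $c_N\to c_\infty\in[0,\infty]$. Note that $\|\zeta\|=t$. Fix a real number $c<c_\infty$ and put $v=c-U^\zeta$. Let $h$ be the density of the absolutely continuous part of $\zeta$ with respect to $\sigma$.

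*Step 2: a lower bound for the density of zeros.* We claim that

$$(1-h(x))\,v(x)\le\kappa\,h(x)\qquad\text{for }\sigma\text{-a.e. }x\text{ with }v(x)>0. \tag{3.4}$$

On $S$ we have $U^{\zeta_N}\ge c_N$. By the lower envelope theorem, $v\le0$ holds $\sigma$-a.e. on $S$. It is thus enough to consider a point $x\notin S$ as in Lemma 2.3, with $\xi=\sigma$, such that $v(x)>0$ and $h(x)<1$. Take $0<\epsilon<\min(v(x),(1-h(x))/2)$, and intervals $I\subset J$ from the lemma with $J\cap S=\emptyset$.

For large $N$, the set

$$\Omega_N=\{\lambda\in\mathbb R:|q_N(\lambda)|\le e^{-cN}\}$$

contains $S_N\cup\Lambda_N$. Call a component of $\Omega_N$ *marked* if it contains one of the intervals added to $S$. At most $k_N$ components are marked. Let $K_N$ be the union of all links that lie both in $I$ and in a marked component. The links contained in a given interval have a connected union, so $K_N$ has at most $k_N$ components.

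Consider a link in $I$ whose interior contains no zero of $q_N'$. Then $q_N$ is strictly monotone on it. Hence the link lies in $\Omega_N$, and $q_N$ is nonzero at one of its endpoints. That endpoint belongs to $S_N\setminus S$, so the link lies in a marked component.

By interlacing, $q_N'$ has at most $N\zeta_N(J)+1$ zeros in $J$. Therefore $K_N$ contains at least $N\sigma_N(I)-N\zeta_N(J)-2$ links. By (2.3), for large $N$ this number is at least $\theta N$, where

$$\theta=(1-h(x)-2\epsilon)\,\sigma(I)>0.$$

By (2.4), $U^{\zeta_N|_J}\ge v(x)-\epsilon$ on $K_N$. From (2.2) and (2.3) we get, for large $N$,

$$v(x)-\epsilon\le\zeta_N(J)\,V(K_N)\le(h(x)+2\epsilon)\,\sigma(I)\,W_N(\theta).$$

Consequently

$$(1-h(x)-2\epsilon)(v(x)-\epsilon)\le(h(x)+2\epsilon)\;\theta\limsup_{N\to\infty}W_N(\theta).$$

Shrink $I$ and $J$, so that $\theta\to0$, and then let $\epsilon\to0$. This proves (3.4).

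*Step 3: comparison.* Let $t/\tau<s<1$, and put $C=\kappa s/(1-s)$ and $\nu=s\nu_\tau$. If $v(x)>C$ and $h(x)<s$, then $(1-h(x))v(x)>\kappa s\ge\kappa h(x)$. So (3.4) shows that $h\ge s$ holds $\sigma$-a.e. on $\{v>C\}$. On this set, therefore, $\zeta\ge s\sigma\ge\nu$.

Let $\alpha=(\nu-\zeta)^+$ and $\beta=(\zeta-\nu)^+$. Then $\alpha(\{v>C\})=0$. Since $u_\tau\ge0$, the inequality

$$v\le C+su_\tau \tag{3.5}$$

holds $\alpha$-a.e. The measure $\nu-\alpha=\zeta-\beta$ is at most $\sigma$, so its potential is finite. After this potential is cancelled, (3.5) takes the form $U^\alpha\le U^\beta+\text{const}$. The measure $\alpha\le\sigma$ has finite energy, and $\|\alpha\|-\|\beta\|=s\tau-t>0$. By domination, (3.5) holds on all of $\mathbb C$.

The right side of (3.5) does not depend on $c$. Evaluation at $-1$ thus shows that $c_\infty<\infty$. Now evaluate at $0$, and let $c\uparrow c_\infty$ and $s\downarrow t/\tau$:

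$$c_\infty-U^\zeta(0)\le\frac{\kappa t}{\tau-t}+\frac t\tau G(\tau).$$

Together with (3.3) and descent, this gives (3.1). For $\kappa=0$, let $\tau\downarrow t$. □

**Proof of part (b).** We shall construct $t\in(0,\|\sigma\|)$, $\delta>0$ and, along a subsequence, unions $S_N$ of at most $k_N$ closed intervals and polynomials $f_N$ vanishing on $\Lambda_N\setminus S_N$, such that

$$f_N(0)=1,\qquad\frac{\deg f_N}N\to t,\qquad\limsup_N\frac1N\log\|f_N\|_{S_N}\le-G(t)-\delta. \tag{3.6}$$

Since $G$ is continuous, (3.2) then holds for every ratio slightly larger than this $t$.

*Step 1: a cluster that needs few zeros.* Fix $a>0$ with $12a<\kappa$. By the definition of $\kappa$, we can fix $\theta>0$ with $\varphi(2\theta)<a/4$ such that $W_N(2\theta)\ge6a/\theta$ for infinitely many $N$. For these $N$, take a set realizing $W_N(2\theta)$. By Lemma 2.1(c), its number $\ell$ of components exceeds $\theta/d_N$, which tends to infinity.

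Keep the $\lceil\ell/2\rceil$ components with the most links. Then delete links from the right until exactly $m_N=\lceil\theta N\rceil$ remain. The resulting set $K_N$ has $\ell_N\le m_N$ components, and

$$k_N-\ell_N\to\infty,\qquad V(K_N)\ge6a/\theta,\qquad\#(\Lambda_N\cap K_N)=m_N+\ell_N. \tag{3.7}$$

Let $T_N$ be the Chebyshev polynomial of $K_N$ of degree $\ell_N+\lceil\theta N/2\rceil$. Lemma 2.2 gives $\|T_N\|_{K_N}\le2e^{-3aN}$. Along a further subsequence,

$$\chi_N(\Lambda_N\cap K_N)\to\xi\le\sigma,\qquad\chi_N(T_N)\to\zeta,\qquad\|\zeta\|+\theta/2=\|\xi\|\le2\theta.$$

*Step 2: localization.* Let $h$ be as in Lemma 2.3, applied to $T_N$ and $\xi$. We have

$$\xi(\{h<1\})\ge\int(1-h)\,d\xi\ge\frac\theta2,$$

whereas

$$\xi(\{U^\zeta\ge a\})\le\frac1a\int U^\xi d\zeta\le\frac{2\theta\varphi(2\theta)}a<\frac\theta2.$$

So there is a point $x$ as in Lemma 2.3 with $h(x)<1$ and $U^\zeta(x)<a$. Fix $\gamma\in(0,a)$ with $h(x)+\gamma\le1-\gamma$. The lemma, with $\epsilon=\gamma$, supplies arbitrarily short intervals $I\subset J\subset(x/2,1)$ such that

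$$b:=\xi(I)>0,\qquad b':=\zeta(J)\le(1-\gamma)b.$$

Note that $b\to0$ as $J$ shrinks. Put $L_N=K_N\cap I$ and $R_N=T_{N,J}/T_{N,J}(0)$. Then $\chi_N(\Lambda_N\cap L_N)\to\xi|_I$ and $\deg R_N/N\to b'$. By (2.4), for large $N$,

$$\frac1N\log|R_N|\le-a+b\log\frac2x\quad\text{on }L_N. \tag{3.8}$$

Using $R_N$ in place of a zero at each eigenvalue in $L_N$ saves $(b-b')N+o(N)$ zeros. We distinguish two cases. In both, the $O$-constants are independent of $J$ and $N$, while $o(1)$ refers to $N\to\infty$ with $J$ fixed.

*Step 3: the case where $u_t(x)>0$ for some $t$.* By Lemma 2.1(b), we can choose $t$ with $0<u_t(x)<a/2$. Then $x\notin S(t)$, and $0\notin S(t)$ by Condition 4. Fix a compact neighborhood $H_0$ of $S(t)$ in $[0,1]$ that contains neither $0$ nor $x$. For a sufficiently small $\eta\in(0,1)$ there is $c>0$ such that

$$Q(\lambda):=(1-\lambda/x)^2-\eta\lambda^2\quad\text{satisfies}\quad|Q(\lambda)|\le e^{-2c}(1-\lambda/x)^2\quad\text{on }H_0. \tag{3.9}$$

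These choices do not depend on $J$, which we now take short and disjoint from $H_0$.

Take $Y_N$ from Lemma 2.4(b) with $n=\lfloor tN\rfloor$. For large $N$ it lies in $H_0$, and so it is disjoint from $L_N$. Define

$$P_N(\lambda)=\prod_{y\in\Lambda_N\setminus(Y_N\cup L_N)}\Bigl(1-\frac\lambda y\Bigr),\qquad f_N=P_N\,R_N\,Q^{\lfloor(b-b')N/2\rfloor}.$$

Then $\chi_N(P_N)\to\nu_t-\xi|_I$, so $\deg f_N/N\to t$. By Lemma 2.4(a), uniformly on $[0,1]$,

$$\frac1N\log|P_N(\lambda)|\le u_t(\lambda)-G(t)-\int_I\log\Bigl|1-\frac\lambda y\Bigr|\,d\xi(y)+o(1). \tag{3.10}$$

For $\lambda\in H_0$ and $y\in J$ we have $\log|1-\lambda/y|=\log|1-\lambda/x|+O(|J|)$. Use this in (3.10) and for the zeros of $R_N$, and apply (3.9). The term $\log|1-\lambda/x|$ occurs with total coefficient $-b+b'+(b-b')=0$. Since $b-b'\ge\gamma b$, we obtain

$$\frac1N\log|f_N|\le u_t-G(t)-c\gamma b+O(b|J|)+o(1)\quad\text{on }H_0.$$

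On $L_N$ we use instead that $-\int_I\log|1-\lambda/y|\,d\xi(y)\le U^{\xi|_I}(\lambda)\le\varphi(b)$. With (3.8) this gives

$$\frac1N\log|f_N|\le u_t-G(t)-a+\varphi(b)+O(b)+o(1)\quad\text{on }L_N.$$

Fix $J$ so short that the term $O(b|J|)$ is at most $c\gamma b/2$, that $u_t\le a/2$ on $J$, and that $\varphi(b)+O(b)\le a/4$. Then choose a neighborhood $H\subset H_0$ of $S(t)$ in $[0,1]$, consisting of finitely many closed intervals, on which $u_t\le c\gamma b/4$.

Put $S_N=H\cup L_N$. By (3.7), it has at most $k_N$ components for large $N$. Also $Y_N\subset H$ for large $N$, so $f_N$ vanishes on $\Lambda_N\setminus S_N$. Thus (3.6) holds with $\delta=\min(a,c\gamma b)/4$.

*Step 4: the case where $u_t(x)=0$ for all $t$.* Put

$$S_N=L_N,\qquad f_N(\lambda)=R_N(\lambda)\prod_{y\in\Lambda_N\setminus L_N}\Bigl(1-\frac\lambda y\Bigr),\qquad t=\|\sigma\|-b+b'.$$

For short $J$ we have $0<t<\|\sigma\|$, and $\deg f_N/N\to t$. Since $\|\sigma-\nu_t\|\le b$,

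$$G(t)=u_t(0)-u_t(x)=U^{\nu_t}(x)-U^{\nu_t}(0)\le U^\sigma(x)-U^\sigma(0)+\varphi(b).$$

Lemma 2.4(a) and (3.8) give, for $\lambda\in L_N$,

$$\begin{aligned}\frac1N\log|f_N(\lambda)|&\le U^\sigma(0)-U^\sigma(\lambda)+\varphi(b)-a+O(b)+o(1)\\&\le-G(t)-a+U^\sigma(x)-U^\sigma(\lambda)+2\varphi(b)+O(b)+o(1).\end{aligned}$$

As $U^\sigma$ is continuous, (3.6) holds with $\delta=a/2$ once $J$ is short enough. □

## 4 Separation of eigenvalues

We first give a condition for $\kappa=0$ that places no restriction on the distances between neighboring eigenvalues.

**Corollary 4.1** *Assume Conditions 1 and 2. If $k_Nd_N\to0$, then $\kappa=0$, and the sets and polynomials of Theorem 3.1(a) satisfy*

$$\liminf_{N\to\infty}\frac1n\log\|p_n\|_{S_N}\ge-\frac{G(t)}t.$$

**Proof.** By Lemma 2.1(c), $\theta\limsup_NW_N(\theta)\le2\varphi(\theta/2)$. □

This covers every bounded sequence $(k_N)$. If $d_N=O(1/N)$, it covers every $k_N=o(N)$.

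**Remark 4.2** The weaker hypothesis $k_Nd_N=O(1)$ does not imply $\kappa=0$. Let $k_N\to\infty$ with $k_N=o(N)$. Take points $x_j\in(0,1]$ with $\sigma([0,x_j])=j/N$ for $1\le j\le N\|\sigma\|$. Split them into at most $k_N$ groups of at most $\lceil N/k_N\rceil$ consecutive points. Contract each group towards its last point until its diameter is at most $e^{-N^2}$, and let the resulting points form $\Lambda_N$.

Then $d_N=O(1/k_N)$. Condition 3 follows from descent and $U^{\sigma_N}(0)\le U^\sigma(0)$. The links inside the groups number $(\|\sigma\|-o(1))N$. By (2.2), applied to the counting measure of the last points, their union has Robin constant at least $N^2/k_N$. Hence $\kappa=\infty$.

Now let $k_N=N$, so that $S_N=\Lambda_N$ is allowed. Put $w_N(\lambda)=\prod_{y\in\Lambda_N}(\lambda-y)$ and

$$D_N(\lambda)=-\frac1N\log|w_N'(\lambda)|-U^\sigma(\lambda),\qquad\lambda\in\Lambda_N.$$

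The separation condition of Dragnev and Saff [6] is also expressed through $|w_N'|^{1/N}$. We define

$$\Delta=\inf\bigl\{a>0:\ \#\{\lambda\in\Lambda_N:D_N(\lambda)>a\}=o(N)\bigr\}\in[0,\infty].$$

**Proposition 4.3** *Assume Conditions 1 and 2, and let $k_N=N$. Then $\min D_N\ge-o(1)$ and $\kappa\le\Delta$. Moreover, $\kappa=0$ if and only if $\Delta=0$.*

**Proof.** For fixed $M$, $U_M^{\sigma_N}\to U_M^\sigma$ uniformly on $[0,1]$. Hence, uniformly for $\lambda\in\Lambda_N$,

$$0\le\frac1N\sum_{y\in\Lambda_N\setminus\{\lambda\}}\Bigl(\log\frac1{|\lambda-y|}-M\Bigr)^+\le D_N(\lambda)+\varepsilon_M+o(1). \tag{4.1}$$

This proves the first assertion.

Let $a>\Delta$, and let $K$ be a union of at least $\theta N$ links. To bound $V(K)$ from above, we may assume that $K$ has exactly $m=\lceil\theta N\rceil$ links. Let it have $\ell$ components. The set $X=\{\lambda\in\Lambda_N\cap K:D_N(\lambda)\le a\}$ has $m+\ell-r\le2m$ points, where $r=o(N)$ uniformly in $K$. Let $T$ be the Chebyshev polynomial of $K$ of degree $\#X-1$. Lagrange's formula for its leading coefficient, Lemma 2.2 and (4.1) give

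$$1=\sum_{\lambda\in X}\frac{T(\lambda)}{\prod_{y\in X\setminus\{\lambda\}}(\lambda-y)}\le2N\exp\Bigl(-(m-r)V(K)+N\bigl(a+\varepsilon_M+2M\theta+o(1)\bigr)\Bigr).$$

Thus $\theta\limsup_NW_N(\theta)\le a+\varepsilon_M+2M\theta$. Letting $\theta\to0$, then $M\to\infty$ and $a\downarrow\Delta$, we find $\kappa\le\Delta$.

Finally suppose $\Delta>0$. Then for some $a>0$ and along a subsequence, a fixed positive proportion of the eigenvalues have $D_N(\lambda)>a$. Attach to each of them the link to a nearest neighbor. Each link is used at most twice. Discard the links longer than $N^{-1/2}$; there are at most $N^{1/2}$ of these.

Let $z$ lie in a remaining link, attached to $\lambda$, and let $y\in\Lambda_N\setminus\{\lambda\}$. Then $|z-y|\le2|\lambda-y|$. If $|\lambda-y|\ge N^{-1/4}$, we even have $|z-y|\le(1+N^{-1/4})|\lambda-y|$. Only $o(N)$ eigenvalues are closer to $\lambda$ than this, uniformly in $\lambda$, because $d_N\to0$ and $\sigma$ has no atoms. Therefore, uniformly on the remaining links,

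$$\frac1N\log|w_N(z)|\le-U^\sigma(z)-a+o(1). \tag{4.2}$$

Along a further subsequence, the measures $\chi_N$ of the left endpoints of these links converge to some $\xi\le\sigma$ with $\xi\neq0$. Apply Lemma 2.3 with $q_N=w_N$, $\zeta=\sigma$ and $\epsilon=a/3$, at one fixed point $x$. Take $I$ so short that $|U^\sigma-U^\sigma(x)|\le a/4$ on $I$.

For large $N$, the union $K_N$ of the remaining links inside $I$ has at least $\theta N$ links, where $\theta=\xi(I)/2$. By (2.4) and (4.2), $U^{\sigma_N|_J}\ge a/3$ on $K_N$. Now (2.2) and (2.3) yield

$$\theta\limsup_NW_N(\theta)\ge\frac{a\,\xi(I)}{6\,\sigma(J)}\ge\frac a{6h(x)+2a}.$$

Since $I$ can be arbitrarily short, $\kappa>0$. □

**Corollary 4.4** *Under Conditions 1–4 the following are equivalent.*

(i) *For every $t\in(0,\|\sigma\|)$ and every $n=n_N$ with $n/N\to t$,*

$$\lim_{N\to\infty}\frac1n\log E_n(\Lambda_N)=-\frac1t\int_0^tg_{S(\tau)}(0)\,d\tau.$$

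(ii) *For every $\epsilon>0$, all but $o(N)$ points $\lambda\in\Lambda_N$ satisfy*

$$\Bigl|\frac1N\sum_{y\in\Lambda_N\setminus\{\lambda\}}\log\frac1{|\lambda-y|}-U^\sigma(\lambda)\Bigr|\le\epsilon.$$

**Proof.** By Proposition 4.3, (ii) is equivalent to $\kappa=0$ for $k_N=N$. If $\kappa=0$, then (i) follows from (1.2) and Theorem 3.1(a) with $S_N=\Lambda_N$. If $\kappa>0$, then Theorem 3.1(b) contradicts (i), because $E_n(\Lambda_N)\le\|p_n\|_{S_N}$. □

**Remark 4.5** Condition (1.4) says that $\int D_N\,d\sigma_N\to0$. As $\min D_N\ge-o(1)$, it implies (ii). It is strictly stronger: moving one eigenvalue to distance $e^{-N^3}$ from another destroys (1.4) and preserves (ii). The implication (ii)⇒(i) can also be derived from [1, 3] after discarding $o(N)$ eigenvalues. The new part of the corollary is (i)⇒(ii).

**Remark 4.6** The coefficient of $\kappa$ in (3.1) is optimal. Fix $a>0$, let $m=\lfloor N/2\rfloor$, and let $C_m$ be the Chebyshev polynomial of the first kind transplanted to $[1/2,1]$. Let $\Lambda_N$ consist of the $2m$ solutions of $C_m^2=e^{-2aN}$. Then $\sigma$ is the arcsine measure of $[1/2,1]$, and $G(t)=tg$ with $g=g_{[1/2,1]}(0)$.

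On this interval $U^\sigma=\log8$, and $w_N=4\cdot8^{-2m}(C_m^2-e^{-2aN})$. On $\Lambda_N$ we have $\log|C_m'|=O(\log N)$. Hence $D_N\to a$ uniformly, and $\kappa\le a$ for $k_N=N$.

For $n=m$ and $p_n=C_m/C_m(0)$ we have $t=1/2$ and $n^{-1}\log\|p_n\|_{\Lambda_N}\to-g-2a$. The right side of (3.1) tends to $-g-2\kappa$ as $\tau\uparrow1$. So $\kappa=a$, and (3.1) becomes an equality in this limit.

## 5 The case of equality

We return to fixed sets. According to [4, Remark 1.3], $S=S(t)$ attains the bound when $\sigma(\partial S(t))=0$. In general it is enough to add countably many points.

**Theorem 5.1** *Assume Conditions 1–3, and let $n/N\to t\in(0,\|\sigma\|)$. There are a closed set $S\subset[0,1]$, independent of $N$, and for every $N$ a polynomial $p_n\in\mathcal P_n$ vanishing on $\Lambda_N\setminus S$, such that*

$$\lim_{N\to\infty}\frac1n\log\|p_n\|_S=-\frac{G(t)}t.$$

*If $G(t)>0$, one can take for $S$ the union of $S(t)$ and a countable set.*

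**Proof.** If $G(t)=0$, take $S=[0,1]$ and $p_n=1$. Let $G(t)>0$, so that $0\notin S(t)$. Apply Lemma 2.4(b) with $n-\lceil N^{2/3}\rceil$ in place of $n$, to obtain sets $Y_N$ for $N\ge N_0$. For $N<N_0$ put $Y_N=\Lambda_N$ and $p_n=1$. Define

$$S=S(t)\cup\bigcup_{N\ge1}Y_N.$$

Only finitely many points of $S$ lie outside any given neighborhood of $S(t)$. So $S$ is closed, and $s_0=\min S>0$.

The set $B_N=\bigcup_{j\le N^{1/3}}Y_j$ has at most $N^{2/3}$ points. For $N\ge N_0$, the polynomial

$$p_n(\lambda)=\prod_{y\in\Lambda_N\setminus Y_N}\Bigl(1-\frac\lambda y\Bigr)\prod_{y\in B_N}\Bigl(1-\frac\lambda y\Bigr)$$

therefore belongs to $\mathcal P_n$. It vanishes on $\Lambda_N\setminus S$ and on $B_N$. On $[0,1]$, the second product has modulus at most $s_0^{-N^{2/3}}$. By Lemma 2.4(a),

$$\frac1N\log|p_n|\le u_t-G(t)+o(1)$$

uniformly on $[0,1]$. The distance to $S(t)$ tends to $0$ uniformly on $S\setminus B_N$, and hence so does $u_t$. It follows that $\limsup n^{-1}\log\|p_n\|_S\le-G(t)/t$. Theorem 3.1(a) with $k_N=0$ gives the matching lower bound. □

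**Remark 5.2** The added points cannot always be avoided. Let $\sigma$ be the equilibrium measure of a middle-thirds Cantor set $C\subset[1/2,1]$, and choose all eigenvalues in $[1/2,1]\setminus C$. The set $C$ is regular, so Conditions 1–3 hold and $S(t)=\{u_t=0\}=C$.

By [4, Remark 3.3], a fixed set $S$ attaining the bound contains $C$, and $S\setminus C$ has capacity zero. But $S\setminus C$ is nonempty, since $p_n$ cannot vanish at every eigenvalue when $N$ is large. Thus the nonexistence anticipated in [4] does occur among sets that have positive capacity near each of their points, although it never occurs among all closed sets.
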